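# The Worst-Case Price of Prefix Feedback in Static Prompt Design Is Θ(log\* H) for Fixed K

Claude

*Autonomous unpublished manuscript*

## Abstract

A user's taste can be learned by building $K$ prompts token by token and asking, after each of $H$ steps, which one is best. Schacht et al. (2025) prove that, for additive features, comparing prefixes gives at least a quarter of the Fisher information of comparing the newest tokens, once all choice probabilities are replaced by $1/K$. We determine what replaces $1/4$ at the true reward parameter. We work in their prompt-construction MDP, with additive features and token rewards that vary by at most one per step, and we compare information matrices in the Loewner order. For every fixed $K\ge2$, the best factor that a non-adaptive design can guarantee is $\Theta(1/\log^*H)$, where $\log^*$ is the iterated logarithm. An explicit sampling rule attains this order. The factor falls to $\Theta(1/\sqrt{\log H})$ for $K$ independent Markov policies, and to $\Theta(1/\sqrt H)$ when $K$ copies of a state-based policy are reused unchanged. It is a constant when the reward is known.

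## 1 Introduction

**Preference Queries for Generative Models.** Schacht et al. (2025) personalize a text-to-image model by experimental design. Their method, ED-PBRL, fixes $K$ exploration policies before any feedback arrives. Each policy writes a prompt, and the user makes one choice per step. The policies are optimized for *state-based* feedback, where the user compares the current tokens. They are deployed with *truncated trajectory* feedback, where the user compares entire prefixes.

**The Link Between the Two Feedback Models.** Their Theorem 4.2 supports this substitution. For additive features, prefix feedback carries at least $1/4$ of the state-based information in every direction. The theorem concerns the information computed with uniform choice probabilities, which is the true information at $\theta=0$.

At other parameters, reward differences accumulate along the prompts. One prefix takes a large lead, and the remaining answers become predictable. If token rewards vary by at most one per step, a direct use of the theorem gives only the factor $e^{-H-1}/4$. This leads to our question:

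> *How much of the state-based information can prefix comparisons retain at the true reward, when the prompts must be chosen without knowing that reward?*

**Our contributions.** All results assume additive features and token rewards that vary by at most one per step. For the prompt-construction MDP and fixed $K\ge 2$, we obtain the following worst-case factors.

| Design used with prefix feedback | Guaranteed fraction of state-based information |
|---|---|
| $K$ copies of the state-based Markov policy, unchanged | $\Theta(1/\sqrt H)$ |
| Best $K$ independent Markov policies | $\Theta(1/\sqrt{\log H})$ |
| Best static design | $\Theta(1/\log^*H)$ |
| Best design when the reward is known | $\Theta(1)$ |

- We prove that every static design loses a factor of order $\log^*H$, already with two tokens per step (Sec. 4.1). No positive constant can therefore replace $1/4$. The bound extends to the squared error of every estimator.
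- We match this bound with an explicit design, valid for all finite vocabularies and features (Sec. 5).
- We determine the order of the loss for independent Markov policies, the class over which ED-PBRL optimizes (Sec. 4.2).
- We show that the loss can be exponential in a general MDP, so some restriction on the MDP is needed (Sec. 4.3).

## 2 Related Work

**Granularity of Feedback.** The closest result is the $1/4$ comparison of Schacht et al. (2025). Du et al. (2025) study logistic feedback on $m$ disjoint segments of a trajectory. They prove regret bounds, upper and lower, that are exponential in the segment length $H/m$. Jia et al. (2025) and Ren and Xie (2026) give offline guarantees from whole-trajectory outcomes and preferences under coverage assumptions. Our feedback consists of nested prefixes, and we optimize the data collection. We know of no earlier result that determines its efficiency relative to per-step feedback away from $\theta=0$.

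**Design of Choice Experiments.** Choice designs are often optimized under equal choice probabilities. Huber and Zwerina (1996) advocate balancing the utilities of the options when prior estimates are available, and Proposition 5.2 uses this idea. Partial-profile designs vary only some attributes in each question (Kessels et al., 2011; Manna and Das, 2015). Our design is a randomized partial-profile design in which the chance of varying a token depends on how many comparisons will see it.

**Tools.** The lower bound uses the simplest case of the Littlewood–Offord inequality (Erdős, 1945). It also samples at a random dyadic rate, a device familiar from Valiant and Vazirani (1986) and from the radio broadcast lower bound of Alon et al. (1991). The analysis of our designs uses Hardy's inequality, together with band-limited test functions in the manner of Esseen (1968).

## 3 Problem Setting

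Throughout, $H,K\ge2$ and $\log$ has base two. We write $\log^*H$ for the number of applications of $\log$ needed to bring $H$ to at most $1$. Positive constants $c,C$ are universal unless a dependence is indicated, and may change between occurrences.

### 3.1 Prompt Construction MDP

As in the experiments of Schacht et al., the state is the timestep and an action appends a token. We number positions by the time remaining, so they are written in the order $r=H,H-1,\dots,1$. An *instance* consists of finite vocabularies $\mathcal A_r$ and features $\phi_r:\mathcal A_r\to\mathbb R^d$. Every choice of one token per position is a valid prompt. A Markov policy therefore draws its tokens independently.

### 3.2 Latent Reward and Preference Feedback

The unknown parameter lies in
$$\Theta=\{\theta:\ |\theta^\top(\phi_r(a)-\phi_r(a'))|\le1\text{ for all }r\text{ and all }a,a'\in\mathcal A_r\}.$$
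Given options with features $x_1,\dots,x_K$, which need not be distinct, the user picks $q$ with probability $p_q\propto\exp(\theta^\top x_q)$. Answers are independent given the options. The Fisher information of one answer is $\operatorname{Cov}_{q\sim p}(x_q)$.

### 3.3 Feedback Models

A *design* $\nu$ is a distribution over $K$-tuples of prompts $(a_{q,r})$. An episode has one comparison for each $t=H,\dots,1$.

**State-based feedback.** In comparison $t$, option $q$ has features $\phi_t(a_{q,t})$.

**Truncated trajectory feedback.** In comparison $t$, option $q$ has features $\sum_{r\ge t}\phi_r(a_{q,r})$. Position $r$ is thus seen by exactly $r$ comparisons.

Write $I^{\rm st}(\nu,\theta)$ and $I^{\rm tr}(\nu,\theta)$ for the expected information of one episode in the two models. Theorem 4.2 of Schacht et al. gives, for every design,
$$I^{\rm tr}(\nu,0)\succeq\tfrac14 I^{\rm st}(\nu,0).\tag{1}$$

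### 3.4 Efficiency of Static Designs

Let $\gamma(H,K)$ be the supremum of all $\gamma$ with the following property. For every instance and every reference design $\nu$, there is a single design $\nu'$ such that
$$I^{\rm tr}(\nu',\theta)\succeq\gamma\, I^{\rm st}(\nu,\theta)\qquad\text{for all }\theta\in\Theta.\tag{2}$$
Under (2), $T/\gamma$ episodes of prefix feedback match $T$ episodes of state-based feedback in every matrix-monotone criterion of the expected information.

We also consider two restricted versions:

- $\gamma_{\rm Markov}$ requires $\nu'$ to consist of $K$ independent Markov policies, which may differ from one another.
- $\gamma_{\rm reuse}$ takes $\nu$ to be $K$ independent copies of any one Markov policy, and requires $\nu'=\nu$.

**The binary instance.** The impossibility results in Secs. 4.1 and 4.2 use $\mathcal A_r=\{0,1\}$ and $\phi_r(a)=a\,e_r\in\mathbb R^H$. Here $\Theta=[-1,1]^H$. The uniform design $\nu_0$ has $I^{\rm st}(\nu_0,0)=\frac{K-1}{4K}\mathrm{Id}$. By Fact 1 of Appendix A.1,
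$$I^{\rm st}(\nu_0,\theta)\succeq\frac1{8e}\mathrm{Id}\qquad\text{for all }\theta\in\Theta.\tag{3}$$

## 4 Limits of Truncated Trajectory Feedback

### 4.1 Arbitrary Static Designs

**Theorem 4.1 (Price of prefix feedback).** In the setting of Section 3,
$$c\min\Big\{1,\frac{\log K}{\log^*H}\Big\}\ \le\ \gamma(H,K)\ \le\ C\min\Big\{1,\frac{\log^2K}{\log^*H}\Big\}.$$
In particular, $\gamma(H,K)=\Theta(1/\log^*H)$ for every fixed $K$.

The left inequality is Theorem 5.1. The right inequality follows from (3) and the next result.

**Theorem 4.2 (Every static design has a weak direction).** Put
$$\varepsilon=\min\Big\{\frac14,\ \frac{330\log^2K}{\log^*H}\Big\}.$$
For every design $\nu'$ on the binary instance, there are $\theta\in\Theta$ and a unit vector $u$ with $u^\top I^{\rm tr}(\nu',\theta)u\le\varepsilon$. One can take $u\ge0$, with $\theta\ge0$ on the support of $u$.

The proof is in Appendix A.2. It divides the positions into levels of rapidly decreasing length and places sparse random rewards on them. There are about $\log^*H$ levels, up to a constant factor.

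**Step 1: Exploration removes leaders.** If the leading prompts disagree throughout a level, the rewards on that level are likely to split them. The expected number of splits is at most $\log K$.

**Step 2: Splits are permanent.** With a random sparsity rate, the reward gap created by a level is almost always either zero or larger than the entire remaining horizon.

**Step 3: Information requires exploration.** A window of positions yields appreciable information only if the leaders disagree on it. Disagreeing on many of its tokens does not help, since the comparison then saturates.

**Corollary 4.3 (Estimation error).** On the binary instance, suppose the prompts for $T\ge2H/\varepsilon$ episodes of prefix feedback are chosen before any answer is seen. For every estimator $\hat\theta$, there are $\theta\in\Theta$ and a unit vector $u$ with
$$\mathbb E_\theta\big[(u^\top(\hat\theta-\theta))^2\big]\ge\frac1{16\,T\varepsilon}.$$

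For fixed $K$ this has order $\log^*H/T$. By (3), the inverse information of $T$ state-based episodes is at most $8e/T$ in every direction.

### 4.2 Independent Markov Policies

**Theorem 4.4 (Markov designs).** In the setting of Section 3,
$$\frac{c_K}{\sqrt{\log H}}\le\gamma_{\rm Markov}(H,K)\le\frac{C_K}{\sqrt{\log H}},\qquad\quad \frac{c_K}{\sqrt H}\le\gamma_{\rm reuse}(H,K)\le\frac{C_K}{\sqrt H}.$$

The proof is in Appendix A.6. The first rate is attained by identical policies that explore at position $r$ with probability $1/r$ and otherwise write a default token.

The loss $\sqrt H$ occurs for the uniform policies on the binary instance. These policies maximize the A-design objective of Schacht et al. Indeed, their design matrix there is $T\operatorname{diag}(\bar d_r(1-\bar d_r))+\lambda\,\mathrm{Id}$, where $\bar d_r$ is the average probability of token $1$ at position $r$.

### 4.3 Beyond Prompt Construction

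Consider an MDP whose first action selects one of two disjoint chains. Equivalently, restrict the binary instance to the all-zero and all-one prompts. Uniform independent choices of the chain still satisfy (3).

Take $\theta=(1,\dots,1)$. Only the last comparison sees coordinate $1$. If both prompts appear in it, the all-zero options have total probability at most $Ke^{-H}$. If only one appears, the comparison is uninformative. Every design therefore has $I^{\rm tr}_{11}\le Ke^{-H}$, and the loss is exponential.

## 5 The Design Algorithm and Guarantees

Fix a reference design $\nu$ and a default token at each position. Define a pair distribution $\mu_r$ as follows: draw a $K$-tuple from $\nu$, draw $q,q'$ independently and uniformly from $[K]$, and return $(a_{q,r},a_{q',r})$. This pair is exchangeable.

Let $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$. The *blocks* are the nonempty sets $[\tau_j,\tau_{j+1})\cap[H]$. Their number $L$ is at most $1+\log^*H$.

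> **Algorithm 1 (One episode).**
>
> 1. Choose $k=\min\{L,\lfloor\log K\rfloor\}$ distinct blocks uniformly at random.
> 2. For each chosen block $J$, independently build two strings on $J$. Set $N=1$ or $N=\min J$, with probability $1/2$ each. Then, independently for each $r\in J$, draw the two tokens from $\mu_r$ with probability $N/r$. Otherwise give both strings the default token.
> 3. Form the $2^k$ prompts obtained by selecting one of the two strings in each chosen block. Use default tokens elsewhere.
> 4. Fill the $K$ slots with these prompts, using each $\lfloor K/2^k\rfloor$ or $\lceil K/2^k\rceil$ times.

**Theorem 5.1 (Static guarantee).** For every instance and reference design $\nu$, the design $\nu'$ of Algorithm 1 satisfies (2) with $\gamma=c\min\{1,\log K/\log^*H\}$.

The two values of $N$ cover complementary cases. When the accumulated reward variance is small, $N=1$ keeps the comparison from saturating. When it is large, the higher rate makes near-ties informative enough to compensate for their rarity, except in one direction per comparison. Hardy's inequality bounds the total information lost in those directions. Appendices A.4 and A.5 give the proof.

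**Variant with a reward estimate.** An accurate estimate of the reward removes the dependence on $H$.

**Proposition 5.2.** Let $\theta,\hat\theta\in\Theta$. Suppose that, for any two prefixes of equal length, the reward differences under $\theta$ and $\hat\theta$ differ by at most $1$. There is a design $\nu'$, depending only on $\nu$ and $\hat\theta$, with
$$I^{\rm tr}(\nu',\theta)\succeq\frac1{4e^3}I^{\rm st}(\nu,\theta).$$

The proof is in Appendix A.7. A constant is the best possible order, by (3) and the bound $I^{\rm tr}_{11}\le1/4$ on the binary instance.

## 6 Conclusion

For prompt construction with additive features, bounded token rewards and fixed $K$, static prefix feedback loses a factor of order $\log^*H$ against state-based feedback in the worst direction. Independent Markov policies lose $\sqrt{\log H}$, and unchanged reuse of a policy can lose $\sqrt H$.

The $\log^*H$ lower bound is structural: it overtakes its constants only at enormous horizons. Its role is to show that the order achieved by Algorithm 1 is optimal. For growing $K$, our two bounds differ by up to a factor $\log K$. We do not treat non-additive features, such as CLIP embeddings of whole prefixes.

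## A Appendix: Proofs

### A.1 Preliminaries

For a parameter $\theta$ and a direction $u$, put
$$\rho_r=\theta^\top\phi_r,\qquad f_r=u^\top\phi_r,\qquad R_{q,t}=\sum_{r\ge t}\rho_r(a_{q,r}),\qquad F_{q,t}=\sum_{r\ge t}f_r(a_{q,r}).$$
Let $p^t$ be the softmax of $R_{\cdot,t}$. Then
$$u^\top I^{\rm tr}u=\sum_{t=1}^H\mathbb E\operatorname{Var}_{p^t}(F_{\cdot,t}).$$

**Fact 1.** If $p\ge c\,p'$ pointwise, then $\operatorname{Var}_p\ge c\operatorname{Var}_{p'}$, because a variance is a minimum over centres. In particular, adding numbers with range at most $\delta$ to the logits changes every softmax variance by a factor of at most $e^\delta$.

**Fact 2.** Let $w(x)=e^x/(1+e^x)^2$, let $p$ be the softmax of $R$, and let $Z_q=\ln\sum_{q'\ne q}e^{R_{q'}}$. Then $p_q(1-p_q)=w(R_q-Z_q)$. If $y$ is the $p$-weighted mean of $F_2,\dots,F_K$, the law of total variance gives
$$\operatorname{Var}_p(F)\ge w(R_1-Z_1)(F_1-y)^2,$$
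with equality for $K=2$. Both $Z_1$ and $y$ depend only on options $2,\dots,K$.

**Fact 3 (Hardy's inequality in dual form; Hardy et al., 1952).** For every finite real sequence,
$$\sum_{t\ge1}\Big(\sum_{r\ge t}\frac{x_r}{r}\Big)^2\le4\sum_{r\ge1}x_r^2.$$

Finally, set $\beta_r=\mathbb E_{\mu_r}(f_r(a)-f_r(a'))^2$. The expected variance of $f_r$ under uniform choice probabilities is $\beta_r/2$. By Fact 1,
$$u^\top I^{\rm st}(\nu,\theta)u\le\frac e2\sum_r\beta_r\qquad(\theta\in\Theta).\tag{4}$$

### A.2 Proof of Theorem 4.2

Only one comparison sees position $1$, so $\theta=0$ and $u=e_1$ give information at most $1/4$. This suffices if $\log^*H<20\log^2K$. Assume from now on that $\log^*H\ge20\log^2K$. It remains to attain the second term in $\varepsilon$.

**Levels and windows.** Define
$$m_0=K,\qquad \ell_j=m_{j-1}^6,\qquad n_j=2^{\ell_j},\qquad m_j=2^{n_j}m_{j-1}.$$
Let $\Lambda$ be the number of $j\ge1$ with $m_j\le H$. Since $\log^*m_j\le\log^*m_{j-1}+5$, we have $\log^*H\le\log^*K+5(\Lambda+1)$. Together with $\log^*K\le2\log^2K$ and our assumption, this gives $\Lambda\ge(\log^*H)/10$.

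For $1\le j\le\Lambda$, *level* $j$ consists of the positions in $(m_{j-1},m_j]$. Higher levels are written earlier. Level $j$ is the union of the $n_j$ *windows*
$$(2^{i-1}m_{j-1},\,2^im_{j-1}],\qquad 1\le i\le n_j.$$
A window $W$ of level $j$ is seen only by the comparisons $t\le2|W|$, and $2|W|\le m_j$.

**Random rewards.** Independently for each level $j$, choose a rate $\kappa_j$ uniformly from $\{2^{-1},\dots,2^{-\ell_j}\}$. Given the rates, draw independent variables $\sigma_r$. On level $j$, each equals $+1$ or $-1$ with probability $\kappa_j/2$ apiece, and $0$ otherwise.

Fix a $K$-tuple of prompts. All bounds below are uniform in this tuple. Define the level scores and the sets of *leaders* by
$$U_j(q)=\sum_{r\in\text{level }j}\sigma_ra_{q,r},\qquad \mathcal C_\Lambda=[K],\qquad \mathcal C_{j-1}=\operatorname*{arg\,max}_{q\in\mathcal C_j}U_j(q).$$
The set $\mathcal C_j$ depends only on the levels above $j$, and its members have equal scores on each of those levels. Let $\delta_j$ be the fraction of windows of level $j$ on which the prompts in $\mathcal C_j$ are not all identical.

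**Step 1: Exploration removes leaders.** We show that
$$\sum_{j=1}^\Lambda\mathbb E\,\delta_j\le4\log K.\tag{5}$$

Condition on the levels above $j$, and let $s_j$ be the conditional probability that $U_j$ is nonconstant on $\mathcal C_j$. The leaders disagree in at least $\delta_jn_j$ positions of level $j$. Since $\kappa_j\ge1/n_j$, one of these positions has $\sigma_r\ne0$ with probability at least $1-e^{-\delta_j}\ge\delta_j/2$. In that case, take two leaders that disagree at $r$. Given everything else, at most one sign of $\sigma_r$ makes their scores equal. Hence $s_j\ge\delta_j/4$.

The vectors $U_j$ and $-U_j$ have the same law. So the maximizers and the minimizers of $U_j$ in $\mathcal C_j$ have the same law. When $U_j$ is nonconstant on $\mathcal C_j$, these two sets are disjoint, and the product of their sizes is at most $|\mathcal C_j|^2/4$. Therefore
$$\mathbb E\big[\log|\mathcal C_{j-1}|\ \big|\ \text{levels above }j\big]\le\log|\mathcal C_j|-s_j.$$
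Telescoping gives $\sum_j\mathbb Es_j\le\log K$, which proves (5).

**Step 2: Splits are permanent.** Let $\mathcal E_i$ be the event that some pair satisfies
$$0<|U_i(q)-U_i(q')|\le2m_{i-1}.$$
Consider a pair that differs in $D\ge1$ positions of level $i$, and condition on $\kappa_i=\kappa$. Its score difference is a sum of $M\sim\mathrm{Bin}(D,\kappa)$ independent signs. This sum is nonzero with probability at most $\kappa D$. By the central binomial bound, it takes any given value with probability at most
$$\mathbb E(M+1)^{-1/2}\le\big(\mathbb E(M+1)^{-1}\big)^{1/2}\le(\kappa D)^{-1/2}.$$
So this pair causes $\mathcal E_i$ with probability at most $4m_{i-1}\min\{\kappa D,(\kappa D)^{-1/2}\}$.

The sum of this minimum over all dyadic $\kappa$ is at most $2+(1-2^{-1/2})^{-1}<5.5$. Average over the $\ell_i$ rates and sum over at most $K^2/2\le m_{i-1}^2/2$ pairs. This gives $\mathbb P(\mathcal E_i)\le11m_{i-1}^{-3}$, and hence
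$$\mathbb P\Big(\bigcup_{i>j}\mathcal E_i\Big)\le22\,m_j^{-3}.\tag{6}$$

**Step 3: Information requires exploration.** Fix $j$. Independently choose a uniform window $W$ of level $j$ and a uniform $x\in[1/2,1]$. Set
$$\theta_r=\begin{cases}\sigma_r&\text{on levels }j+1,\dots,\Lambda,\\ x&\text{on }W,\\0&\text{elsewhere,}\end{cases}\qquad\qquad u=\frac{\mathbf 1_W}{\sqrt{|W|}}.$$
Let $Y_t(q)=\sum_{r\in W,\,r\ge t}a_{q,r}$, which lies in $[0,|W|]$. The information of our tuple in direction $u$ is
$$\mathcal I_j=\frac1{|W|}\sum_{t\le2|W|}\operatorname{Var}_{p^t}(Y_t).$$

Fix $t\le2|W|$. Conditioned on $\mathcal C_j$, the law $p^t$ is $P_x(q)\propto e^{xY_t(q)}$. Centring at the mean of $P_x$ gives
$$\operatorname{Var}_{p^t}(Y_t)\le\operatorname{Var}_{P_x}(Y_t)+|W|^2\,p^t([K]\setminus\mathcal C_j).\tag{7}$$

The first term vanishes if the leaders agree on $W$. In any case, put $\Psi(x)=\ln\sum_{q\in\mathcal C_j}e^{xY_t(q)}$, so that $\operatorname{Var}_{P_x}(Y_t)=\Psi''(x)$. Then
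$$\int_0^1x\Psi''(x)\,dx=\Psi'(1)-\Psi(1)+\Psi(0)=\mathrm{KL}(P_1\|P_0)\le\ln K,$$
because $P_0$ is uniform on $\mathcal C_j$. So the first term of (7) averages to at most $4\log K$ over $x\in[1/2,1]$.

For the second term, suppose that no $\mathcal E_i$ with $i>j$ occurs. Take $q\notin\mathcal C_j$ and $q'\in\mathcal C_j$, and let $i>j$ satisfy $q\in\mathcal C_i\setminus\mathcal C_{i-1}$. The two prompts have equal scores above level $i$. On level $i$, prompt $q'$ gains more than $2m_{i-1}$. The remaining positions change this gap by at most $m_{i-1}$. Hence $p^t_q\le e^{-m_{i-1}}\le e^{-m_j}$.

Combining these bounds with (6) and $|W|\le m_j/2$,
$$\mathbb E\,\mathcal I_j\le8\log K\ \mathbb E\delta_j+\frac{m_j^2}2\big(Ke^{-m_j}+22m_j^{-3}\big)\le8\log K\ \mathbb E\delta_j+\frac{12}{m_j}.$$
By (5),
$$\sum_{j=1}^\Lambda\mathbb E\,\mathcal I_j\le32\log^2K+1\le33\log^2K.$$

The distribution of $(\theta,u)$ does not depend on the tuple. We may therefore average over tuples drawn from $\nu'$ and over $j$. Some realization then satisfies
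$$u^\top I^{\rm tr}(\nu',\theta)u\le\frac{33\log^2K}{\Lambda}\le\frac{330\log^2K}{\log^*H}.\qquad\blacksquare$$

### A.3 Proof of Corollary 4.3

Apply Theorem 4.2 to the average of the laws of the $T$ tuples, obtaining $\theta$ and $u$. Put $\delta=(2T\varepsilon)^{-1/2}\le1/(2\sqrt H)$. The sign conditions in that theorem give $\theta-\delta u\in\Theta$.

Along the segment from $\theta$ to $\theta-\delta u$, the changes in the logits have range at most $\delta\|u\|_1\le1/2$. By Fact 1, the total information in direction $u$ stays below $2T\varepsilon$. Taylor's formula for the log-partition functions then bounds the KL divergence between the two laws of the data by $T\varepsilon\delta^2=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

For every value of the estimate, the two squared errors sum to at least $\delta^2/2$. Integrating against the minimum of the two laws shows that the two risks sum to at least $\delta^2/4$. One of them is at least $\delta^2/8=1/(16T\varepsilon)$. $\blacksquare$

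### A.4 Information in a Single Comparison

**Lemma A.1.** For each $A\ge1$ there are $S_A\ge16$ and $c_A>0$ with the following property. Let $(\xi_j,\eta_j)$ be finitely many independent, centred, finitely supported pairs with $|\xi_j|\le1$. Put
$$X=\sum_j\xi_j,\quad Y=\sum_j\eta_j,\quad V=\mathbb EX^2,\quad B=\mathbb EY^2,\quad G=\mathbb EXY.$$
Then, for all $y\in\mathbb R$ and $|z|\le A\sqrt{1+V}$,
$$\mathbb E\big[w(X-z)(Y-y)^2\big]\ge\begin{cases}c_AB,&V\le S_A,\\[2pt] c_AV^{-1/2}\big(\tfrac34B-G^2/V\big)_+,&V>S_A.\end{cases}$$

*Proof.* By scaling, assume $B+y^2=1$; the case $B+y^2=0$ is trivial. Write $V_j,B_j,G_j$ for the second moments of the $j$th pair.

**Step 1: A band-limited minorant.** Let
$$h(x)=\Big(\frac{\sin(x/4)}{x/4}\Big)^4\Big(1-\frac{x^2}{M^2}\Big).$$
The first factor has a finite second moment, so we can fix a universal $M$ with $\int h>0$. We have
$$h\le\mathbf 1_{[-M,M]}\le w/w(M).$$
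The function $h$ is integrable, and its Fourier transform is supported in $[-1,1]$. Thus $h(x)=\int_{-1}^1\hat h(s)e^{isx}ds$, where $\hat h$ is continuous and $\hat h(0)>0$.

**Step 2: Large variance.** For $|s|\le1$, let $\psi_j(s)=\mathbb Ee^{is\xi_j}$ and $\psi=\prod_j\psi_j$. Then $|\psi_j-1|\le s^2V_j/2\le1/2$. Apply $\cos x\le1-x^2/3$, valid for $|x|\le2$, to the difference of two independent copies of $s\xi_j$. This gives
$$|\psi(s)|\le e^{-s^2V/3}.\tag{8}$$

Put $P_j=\mathbb E[\eta_je^{is\xi_j}]/\psi_j$ and $Q_j=\mathbb E[\eta_j^2e^{is\xi_j}]/\psi_j$. By independence,
$$\mathbb E\big[e^{isX}(Y-y)^2\big]=\psi(s)\Big[\Big(\sum_jP_j-y\Big)^2+\sum_j(Q_j-P_j^2)\Big].\tag{9}$$
Taylor expansion, with $|\xi_j|\le1$ and Cauchy–Schwarz, gives the following estimates with universal constants:
$$P_j=isG_j+O\big(s^2\sqrt{V_jB_j}\big),\qquad Q_j-P_j^2=B_j\big(1+O(|s|)\big),$$
$$\ln\psi_j=-s^2V_j/2+O(|s|^3V_j).$$

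Assume $V\ge1$. Substitute $s=\tau/\sqrt V$, and put $g=G/\sqrt V$ and $\zeta=z/\sqrt V$. Then $g^2\le B\le1$ and $\zeta^2\le2A^2$. Since $\sum_j\sqrt{V_jB_j}\le\sqrt V$, the bracket in (9) equals
$$(i\tau g-y)^2+B+O\big((1+\tau^4)/\sqrt V\big).$$
Also $\psi(\tau/\sqrt V)=\exp\big(-\tau^2/2+O(|\tau|^3/\sqrt V)\big)$.

Integrate (9) against $\hat h(s)e^{-isz}$. By (8), the integrand in $\tau$ is dominated by $C(1+\tau^4)e^{-\tau^2/3}$. As $V\to\infty$, uniformly over all admissible data,
$$\begin{aligned}\sqrt V\,\mathbb E\big[h(X-z)(Y-y)^2\big]&=\hat h(0)\int_{\mathbb R}e^{-i\tau\zeta-\tau^2/2}\big[(i\tau g-y)^2+B\big]d\tau+o(1)\\&=\hat h(0)\sqrt{2\pi}\,e^{-\zeta^2/2}\big[(g\zeta-y)^2+B-g^2\big]+o(1).\end{aligned}$$

Now
$$1=B+y^2\le(1+4A^2)B+2(g\zeta-y)^2.$$
So $(g\zeta-y)^2+B/4$ is bounded below by a positive constant depending only on $A$. Choose $S_A\ge16$ so large that this part of the bracket absorbs the $o(1)$ term whenever $V>S_A$. What remains of the bracket is $\frac34B-g^2$. Step 1 and $w\ge0$ give the second case.

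**Step 3: Bounded variance.** Expanding the product and using $G^2\le VB$,
$$\mathbb EX^2Y^2\le B+VB+2G^2\le(1+3V)B.$$
Hence $\mathbb E[X^2(Y-y)^2]\le2+6V$, while $\mathbb E(Y-y)^2=1$. If $V\le S_A$, it follows that
$$\mathbb E\big[(Y-y)^2\,\mathbf 1\{X^2\le4+12S_A\}\big]\ge\tfrac12.$$
On this event, $w(X-z)$ is bounded below in terms of $A$. This proves the first case. $\blacksquare$

### A.5 Proof of Theorem 5.1

Fix $\theta\in\Theta$ and a direction $u$.

**Step 1: One block.** Let $J$ be a block and $m=\min J$. For $(a,a')\sim\mu_r$, the differences $\rho_r(a)-\rho_r(a')$ and $f_r(a)-f_r(a')$ are centred, by exchangeability. Let $\alpha_r\le1$ and $\beta_r$ be their variances, and let $\chi_r$ be their covariance. Then $\chi_r^2\le\beta_r$. For $t\in[H]$, define
$$(v_t,b_t,g_t)=\sum_{r\in J,\ r\ge t}\frac1r(\alpha_r,\beta_r,\chi_r).$$
Since $J\subseteq[1,2^m)$, we have $v_t\le m$. Exchanging sums and applying Fact 3 gives
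$$\sum_tb_t=\sum_{r\in J}\beta_r,\qquad\sum_tg_t^2\le4\sum_{r\in J}\beta_r.\tag{10}$$

Let $X_t$ and $Y_t$ be the differences in accumulated $\rho$ and $f$ between the two strings on $J$, at comparison $t$. Given $N$, they satisfy the hypotheses of Lemma A.1 with $(V,B,G)=N(v_t,b_t,g_t)$. Apply the lemma with $A=1$ and $y=z=0$.

If $v_t\le S_1$, the choice $N=1$ gives $\mathbb E[w(X_t)Y_t^2\mid N=1]\ge c\,b_t$.

If $v_t>S_1\ge16$, the choice $N=m$ gives
$$\mathbb E[w(X_t)Y_t^2\mid N=m]\ge c\sqrt{\frac m{v_t}}\Big(\frac34b_t-\frac{g_t^2}{v_t}\Big)_+\ge c\Big(\frac34b_t-\frac{g_t^2}{16}\Big)_+.$$

Each choice has probability at least $1/2$. Summing over $t$ and using (10),
$$\sum_t\mathbb E[w(X_t)Y_t^2]\ge\frac c2\sum_t\Big(\frac34b_t-\frac{g_t^2}{16}\Big)\ge\frac c4\sum_{r\in J}\beta_r.\tag{11}$$

**Step 2: Combining blocks.** Suppose first that each of the $2^k$ prompts is shown once. Rewards add across blocks, so the softmax law makes an independent binary choice in each chosen block. By Fact 2, the variance of $F_{\cdot,t}$ is the sum of $w(X_t)Y_t^2$ over these blocks.

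The multiplicities in Algorithm 1 differ by a factor of at most two. By Fact 1, they reduce this variance by a factor of at most two. Each block is chosen with probability $k/L$, so (11) and (4) give
$$u^\top I^{\rm tr}(\nu',\theta)u\ge c\,\frac kL\sum_r\beta_r\ge c'\,\frac kL\,u^\top I^{\rm st}(\nu,\theta)u.$$
Finally, $k/L\ge\frac14\min\{1,\log K/\log^*H\}$. $\blacksquare$

### A.6 Proof of Theorem 4.4

**Lemma A.2.** Suppose the $K$ prompts are independent draws from one Markov policy. Let $V_t$ and $B_t$ be the variances of $R_{1,t}$ and $F_{1,t}$, and let $G_t$ be their covariance. For $\theta\in\Theta$,
$$\mathbb E\operatorname{Var}_{p^t}(F_{\cdot,t})\ge\frac{c_K}{\sqrt{1+V_t}}\Big(\frac34B_t-\frac{G_t^2}{16}\Big)_+,\qquad\mathbb E\,p_1^t(1-p_1^t)\ge\frac{c_K}{\sqrt{1+V_t}}.$$

*Proof.* By Chebyshev's inequality, with probability at least $1/2$, all of $R_{2,t},\dots,R_{K,t}$ lie within $\sqrt{2KV_t}$ of their common mean. On this event,
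$$|Z_1-\mathbb ER_{1,t}|\le A\sqrt{1+V_t},\qquad A=\sqrt{2K}+\ln K.$$
Condition on prompts $2,\dots,K$. Fact 2 and Lemma A.1, applied to the centred increments of prompt $1$, give the first bound. For the second, apply Lemma A.1 with the same $X$, with $Y$ an independent random sign, and with $y=0$. $\blacksquare$

**Step 1: A Markov design.** Let $\bar\pi_r$ be the common marginal of $\mu_r$. Every policy samples position $r$ from $\bar\pi_r$ with probability $1/r$, and otherwise writes the default token.

Under this policy, let $\alpha_r',\beta_r',\chi_r'$ be the variances and covariance of $\rho_r$ and $f_r$. Then
$$\alpha_r'\le\frac1r,\qquad\beta_r'\ge\frac{\operatorname{Var}_{\bar\pi_r}f_r}{r}\ge\frac{\beta_r}{4r},\qquad(r\chi_r')^2\le r\beta_r'.$$
It follows that $V_t\le1+\ln H$ and $\sum_tB_t=\sum_rr\beta_r'$. By Fact 3, $\sum_tG_t^2\le4\sum_rr\beta_r'$. Summing Lemma A.2 over $t$ gives
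$$u^\top I^{\rm tr}u\ge\frac{c_K}{\sqrt{\log H}}\sum_r\beta_r.$$
Together with (4), this proves the lower bound on $\gamma_{\rm Markov}$.

**Step 2: Reusing a policy.** Let all prompts be drawn independently from a Markov policy $\pi$. Put $F_{\cdot,H+1}=0$, and let $p^{H+1}$ be uniform. We have $p^t\ge e^{-1}p^{t+1}$. The tokens at position $t$ are i.i.d. and independent of the earlier tokens. The cross term in the variance therefore has mean zero, and
$$\begin{aligned}\mathbb E\operatorname{Var}_{p^t}(F_{\cdot,t})&\ge e^{-1}\,\mathbb E\operatorname{Var}_{p^{t+1}}\big(F_{\cdot,t+1}+f_t(a_{\cdot,t})\big)\\&\ge e^{-1}\operatorname{Var}_{\pi_t}(f_t)\ \mathbb E\sum_qp_q^{t+1}(1-p_q^{t+1})\ \ge\ \frac{c_K}{\sqrt H}\operatorname{Var}_{\pi_t}(f_t).\end{aligned}$$
The last inequality uses Lemma A.2. By Fact 1, the state-based information at step $t$ is at most $e\operatorname{Var}_{\pi_t}(f_t)$. This proves the lower bound on $\gamma_{\rm reuse}$.

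**Step 3: A bound for independent policies.** Consider the binary instance with $\theta=(-1,\dots,-1)$. Suppose policy $q$ writes $1$ at position $r$ with probability $\pi_{q,r}$. Let $N_q(r)=\sum_{s>r}a_{q,s}$, with mean $d_q(r)$ and variance $v_q(r)$.

The characteristic function of $N_q(r)$ at $\omega$ has modulus at most $\exp(-2v_q(r)\sin^2(\omega/2))$. By Fourier inversion, every atom of $N_q(r)$ is at most $C/\sqrt{1+v_q(r)}$. Also, $\sum_{k\in\mathbb Z}w(k+z)\le5/4$ for every $z$, since $w$ is a unimodal density bounded by $1/4$.

Condition on all tokens except those counted by $N_q(r)$. For $t\le r$, Fact 2 then gives
$$\mathbb E\big[a_{q,r}\,p_q^t(1-p_q^t)\big]\le\frac{C\pi_{q,r}}{\sqrt{1+v_q(r)}}.\tag{12}$$
If $a_{q,r}=1$, the options with token $0$ at $r$ have total probability at most $1-p_q^t$. Hence
$$I^{\rm tr}_{rr}\le\sum_{t\le r}\sum_q\mathbb E\big[a_{q,r}\,p_q^t(1-p_q^t)\big].\tag{13}$$
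For uniform policies, these bounds give $I^{\rm tr}_{11}\le CK/\sqrt H$. Together with (3), this proves the upper bound on $\gamma_{\rm reuse}$.

**Step 4: Arbitrary Markov policies.** Put $n=\ln H$. Since $I^{\rm tr}_{11}\le1/4$, we may assume that $H$ is large in terms of $K$.

Number the policies so that $v_1(0)$ is the smallest total variance. Relabel the tokens at each position so that $\pi_{1,r}\le1/2$. Relabelling only changes signs of coordinates, so it preserves $\Theta$ and the diagonal entries of the information matrix. Take $\theta$ as in Step 3.

If $v_1(0)\ge n$, then $v_q(1)\ge n-1/4$ for all $q$. In this case (12) and (13) give $I^{\rm tr}_{11}\le CK/\sqrt n$.

Otherwise $d_1(0)\le2v_1(0)<2n$. Call $q$ *live at $r$* if $d_q(r)\le10n$. If $q$ is not live at $r$, then $q\ne1$, and for $t\le r$,
$$\mathbb Ep_q^t\le\mathbb Ee^{N_1(0)-N_q(r)}\le\exp\big(2(e-1)n-10(1-e^{-1})n\big)\le H^{-2}.\tag{14}$$
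For each $q$, the sum of $\pi_{q,r}$ over the positions where $q$ is live is at most $10n+1$.

Call $r$ *good* if every policy that is live at $r$ has $\pi_{q,r}\le1/2$. At most $K(20n+2)$ positions are not good. For large $H$,
$$\sum_{r\text{ good}}\frac1r\ge n-1-\ln\big(K(20n+2)\big)\ge\frac n2.$$
On the other hand, (12)–(14) give
$$\sum_{r\text{ good}}\frac{I^{\rm tr}_{rr}}r\le\frac KH+2C\sum_q\ \sum_{r:\ q\text{ live at }r}\frac{\pi_{q,r}(1-\pi_{q,r})}{\sqrt{1+v_q(r)}}\le C'K\sqrt n.$$
The last step uses
$$\sum_i\frac{x_i}{\sqrt{1+x_1+\dots+x_{i-1}}}\le2\sqrt{\sum_ix_i}\qquad(0\le x_i\le1).$$
So some good position has $I^{\rm tr}_{rr}\le2C'K/\sqrt n$. In both cases, (3) gives the upper bound on $\gamma_{\rm Markov}$. $\blacksquare$

### A.7 Proof of Proposition 5.2

Draw a tuple from $\nu$. At each position, redistribute its $K$ tokens so that prefixes with higher estimated reward receive tokens with lower estimated reward. Let $\nu'$ be the law of the result. Redistribution leaves the state-based information unchanged.

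For any two prompts, the previous estimated gap and the new increment have opposite signs, or one of them is zero. By induction, every estimated gap stays at most $1$ in absolute value. Every true gap therefore stays at most $2$. Fact 1 and (1) give
$$I^{\rm tr}(\nu',\theta)\succeq e^{-2}I^{\rm tr}(\nu',0)\succeq\frac1{4e^2}I^{\rm st}(\nu,0)\succeq\frac1{4e^3}I^{\rm st}(\nu,\theta).\qquad\blacksquare$$
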